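# Hot Spots, Heavy Tails and the Onset of Orientation Selectivity in the Elastic Net

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background.** Keil and Wolf classified the optimal orientation maps of the elastic net (EN) model by expanding around the Turing instability of the unselective state. Realistic aperiodic maps appeared for a small continuity parameter $\eta$ and stimulus ensembles of large fourth moment. The expansion finds the optima only if the unselective state remains globally optimal until it becomes unstable. We ask whether it does.

**Results.** We study the full continuum energy with fixed retinotopy and $0<\eta<1$, for rotation-invariant ensembles with $\langle|s|^2\rangle=2$. We determine, up to a universal factor, the activity width at which the unselective state stops being optimal. This width is finite exactly when $P(|s|>A)=O(A^{-4})$. For every fixed ensemble whose fourth moment exceeds the Gaussian value 8, and all small $\eta$, isolated spots of selectivity beat the unselective state before it becomes unstable. Small-amplitude planforms are then not optimal. Ensembles tuned to $\eta$ can escape this, even with infinite fourth moment. For a prescribed fourth moment $\mu>8$ and small $\eta$, escape requires stimuli as large as $\exp(c(\mu-8)/\eta)$, and it is possible with stimuli bounded by $\exp(C\mu/\eta)$.

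**Conclusions.** At long interaction range, the excess kurtosis that favors aperiodic planforms over stripes also removes them as global optima near threshold, unless it is carried by extremely rare stimuli. The fourth moment alone does not decide which case occurs.

## Introduction

Orientation maps in distantly related mammals are aperiodic and share their pinwheel statistics [1]. Order parameter models with long-range suppression reproduce these statistics [2, 3]. One would like to derive them from a functional principle. The classical candidate is the compromise between stimulus coverage and map continuity, formalized in the EN model of Durbin and Mitchison [4].

Keil and Wolf [5] computed the amplitude equations of this model for arbitrary stimulus ensembles. After normalization, the ensemble enters only through its fourth moment. Conventional ensembles select stripes or square pinwheel crystals. A large fourth moment and a long interaction range select aperiodic planforms, with realistic statistics in the limit of infinite fourth moment.

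Amplitude equations compare weakly selective maps with each other. An optimization theory must also compare them with maps of large amplitude. In [5], the unselective state is stated to be the global minimum whenever it is linearly stable. To our knowledge this has never been examined.

There is reason to doubt it. Coverage depends exponentially on selectivity, so a tiny patch of strongly selective cortex can represent rare, strongly oriented stimuli. In two dimensions the continuity cost of such a *hot spot* does not grow as the spot shrinks.

In this study, we settle the competition between hot spots and the unselective state, up to universal constants, for the continuum model with fixed retinotopy. We first locate the true threshold for every ensemble. We then show that at long range, hot spots pre-empt the Turing instability for every fixed ensemble of excess kurtosis. Finally, we construct $\eta$-dependent ensembles of arbitrarily large fourth moment for which nothing pre-empts it. The bounds of the last two steps match. All proofs are given in Methods.

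## Results and Discussion

### Model definition

An *ensemble* is a rotation-invariant probability law $\rho$ of a vector $s=(s_1,s_2)\in\mathbb R^2$ with $\langle|s|^2\rangle=2$. Stimulus positions are uniform with unit density, and retinotopy is fixed and uniform. Let $\sigma$ be the activity width and $\eta\in(0,1)$ the continuity parameter.

Write the orientation map as $z(x)=\sigma^2u(x/\sigma)$ and put $\tau=\sigma^2$. The EN free energy per unit area [5], measured from the unselective state $u=0$, is then $\tau E_\tau[u]$, where

$$
E_\tau[u]=\mathsf M\Big[\frac\eta2|\nabla u|^2-\big\langle\ln G*e^{f}\big\rangle\Big],\qquad f=s\cdot u-\frac\tau2|u|^2 . \tag{1}
$$

Here $G(x)=e^{-|x|^2/2}/2\pi$, and $\mathsf M$ is the spatial mean. A *map* is any $u\in H^1_{\rm loc}(\mathbb R^2;\mathbb R^2)$ that is $L\mathbb Z^2$-periodic for some integer $L$, however large. The energy is finite because $G*f\le\ln G*e^f\le|s|^2/2\tau$. It is affine in $\rho$, and it is continuous and nondecreasing in both $\tau$ and $\eta$.

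We write
$$U=|u|,\qquad \bar U=\min(U,1),\qquad K=\ln(1/\eta).$$
In terms of the column spacing $\Lambda$, one has $K=(2\pi\sigma/\Lambda)^2$. Long interaction range therefore means small $\eta$. The *weak fourth moment* of an ensemble is
$$W(\rho)=\sup_{A>0}A^4P(|s|>A).$$

### Two thresholds of the unselective state

The unselective state is linearly unstable for $\tau<\tau^*=1-\eta-\eta K$ [5]. At $\tau^*$, the quadratic part of (1) is

$$
\mathcal Q[u]=\tfrac12\mathsf M\big[\eta|\nabla u|^2-(1-\tau^*)|u|^2+|G*u|^2\big]
=\frac\eta2\sum_k(e^{-n}-1+n)\,|\hat u_k|^2, \tag{2}
$$

where $n=|k|^2-K$. This form is nonnegative and vanishes on the critical circle $n=0$.

The threshold that matters for optimization is
$$\tau_c=\sup\{\tau>0:\ E_\tau[u]<0\text{ for some map }u\}\ \ge\ \tau^*.$$
The unselective state is a global optimum exactly when $\tau\ge\tau_c$. We call the Turing instability *pre-empted* if $\tau_c>\tau^*$.

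Pre-emption disqualifies all branches that bifurcate from $u=0$. Indeed, Hoeffding's lemma gives

$$E_\tau[u]\ge-\sup|u|^2 , \tag{3}$$

so their energy tends to zero with their amplitude. If $\tau_c>\tau^*$, however, then $\inf E_\tau\le\inf E_{\tau^*}<0$ for all $\tau\le\tau^*$.

### Where does the unselective state stop being optimal?

The answer depends on the whole tail of the ensemble. Define
$$T=\inf\Big\{t>0:\ P(|s|>A)\le2e^{-A^2/t}+\frac{\eta t}{A^4}\ \text{ for all }A>0\Big\},$$
with $T=\infty$ if there is no such $t$.

**Theorem 1.** *There are universal constants $c,C>0$ such that, for every ensemble and every $\eta\in(0,1)$,*
$$cT\le\tau_c\le CT .$$
*In particular, $\tau_c<\infty$ if and only if $W(\rho)<\infty$. For a fixed ensemble,*
$$\lim_{\eta\to0}\tau_c=v:=\sup_{w\ne0}\frac{2\ln\langle e^{s\cdot w}\rangle}{|w|^2}\in[1,\infty].$$

The exponent 4 has a geometric meaning. At fixed $\sigma$, a spot tuned to stimuli of size $A$ gains about $A^2$ per stimulus. It attracts such stimuli from a visual area that is also of order $A^2$. With a logarithmic profile, its continuity cost is of order $\eta$ however large $A$ is. Thus $A^4P(|s|>A)$ competes with $\eta$.

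If $W=\infty$, the unselective state is not optimal for any $\sigma$, although it is linearly stable for all $\sigma\ge1$.

Pre-emption also occurs at short range. One always has $T\ge1/3$, whereas $\tau^*\to0$ as $\eta\to1$. Hence *every* ensemble is pre-empted once $\eta$ exceeds a universal constant below 1. For the circular ensemble $\rho_\circ$, in which $|s|=\sqrt2$, it suffices that $\eta\ge0.88$ (Methods). The global minimality statement of [5] therefore fails even for this ensemble.

### Hot spots in the aperiodic regime

We first recall when aperiodic planforms are predicted. As $\eta\to0$, the interaction function of [5] satisfies $g(0)\to\langle|s|^4\rangle/8$ and $g(\alpha)\to1/2$ for $0<\alpha<\pi$. In this limit, an essentially complex planform with a fixed number $n$ of modes has energy proportional to
$$-\Big(\frac{\langle|s|^4\rangle}{16n}+\frac{n-1}{2n}\Big)^{-1}.$$
For $n\ge2$, it beats stripes exactly when $\langle|s|^4\rangle>8$. This is $s_4>4$ in the notation $s_4=\langle|s|^4\rangle-4$ of [5]. The same number governs pre-emption.

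**Theorem 2.** *Let $\eta\le1/2$, and suppose $\tau_c\le1$, as is the case whenever the Turing instability is not pre-empted. Then for every $B\ge1$,*
$$\big\langle|s|^4\,\mathbf 1_{|s|\le B}\big\rangle\le8+\gamma(\eta)+11000\,\eta\ln B, \tag{4}$$
*where*
$$\gamma(\eta)=\frac1{16(K+1)}+9\cdot10^4\,(K+1)^{3/2}\sqrt\eta .$$

Note that $\gamma(\eta)\to0$ as $\eta\to0$. For $\sigma/\Lambda\ge1$ it is below $0.07$.

Fix any ensemble with $8<\langle|s|^4\rangle\le\infty$, and choose $B$ so that the left side of (4) exceeds 8. Then (4) fails at some small $\eta_1$, so some map has $E_1=-e_0<0$ there. By monotonicity,
$$\inf E_\tau\le-e_0\qquad\text{for all }\eta\le\eta_1,\ \tau\le1 .$$
By (3), no map with $\sup|u|^2<e_0$ is optimal anywhere in this range.

As an example, Fig. 21c of [5] shows an aperiodic eight-mode planform as the optimum for $s_4=100$ and $\sigma/\Lambda=0.8$. There $\eta<1.1\cdot10^{-11}$ and $\gamma<40$. By (4), this planform cannot be optimal arbitrarily close to threshold unless the ensemble contains stimuli with $|s|>10^{10^8}$.

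### Are there heavy-tailed ensembles that escape?

The last term in (4) leaves a loophole. The fourth moment could be spread over about $1/\eta$ octaves, each too weak to pay for a hot spot. This loophole is real.

**Theorem 3.** *There are universal constants $\eta_0,\varepsilon_0,r_0,c,C>0$ with the following property. Let $\eta\le\eta_0$, let $\rho'$ be any ensemble with $W(\rho')<\infty$, and let*
$$\rho=(1-\nu)\rho_\circ+\nu\rho',\qquad0\le\nu\le\varepsilon_0\eta/W(\rho').$$
*Then for $\tau=\tau^*-r$ with $0\le r\le r_0$, every map satisfies*
$$E_\tau[u]\ge c\,\mathsf M\bar U^4-Cr\,\mathsf M\bar U^2 . \tag{5}$$
*In particular $\tau_c=\tau^*$, and every map with $E_\tau\le0$ has $\mathsf M\bar U^4\le(Cr/c)^2$.*

For these ensembles, selectivity sets in continuously at the Turing threshold. An example is obtained by taking $\rho'$ to be the Pareto ensemble, $P(|s|>A)=A^{-4}$ for $A\ge1$, and $\nu=\varepsilon_0\eta$. Its fourth moment is infinite. Truncating this example shows that Theorem 2 is sharp up to constants.

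**Corollary.** *Fix $8<\mu<\infty$. Let $B(\mu,\eta)$ be the infimum of $\operatorname{ess\,sup}|s|$ over ensembles with $\langle|s|^4\rangle=\mu$ whose Turing instability is not pre-empted. For all sufficiently small $\eta$,*
$$c\,\frac{\mu-8}\eta\le\ln B(\mu,\eta)\le C\,\frac\mu\eta ,$$
*with universal constants $c,C>0$.*

Since $1/\eta=\exp\big((2\pi\sigma/\Lambda)^2\big)$, the required range of stimulus strengths is doubly exponential in the squared interaction range.

## Discussion

### Summary

For fixed $\mu>8$ and small $\eta$, two bounded ensembles of fourth moment $\mu$ have identical cubic amplitude equations, yet can have different optima. For one, selectivity emerges continuously at $\tau^*$. For the other, hot spots have already won. The global threshold is set by a Gaussian tail bound together with a quartic tail of weight proportional to $\eta$.

### Comparison to previous studies

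Earlier analyses of the EN located its first bifurcation by linearization [6, 7]. Keil and Wolf [5] carried the expansion to third order. Our results leave their amplitude equations and local stability analysis intact. They concern the step from those calculations to global optimality.

Without space and without the continuity term, (1) reduces to a rate-distortion functional. There Rose [8] distinguished the splitting of a reproduction point from the growth of a distant new one, and a hot spot is a spatial version of the second mechanism. Zou et al. [9] characterize the first transition for compactly supported scalar sources. For squared error, their threshold is the sub-Gaussian constant $v$, so the limit in Theorem 1 recovers a known value. The quartic tail criterion, the bound (4) and the escape in Theorem 3 depend on $\eta>0$ and on the two dimensions of the cortex.

It is known that a Dirichlet penalty permits spikes in dimensions two and higher, for instance in semi-supervised learning [10]. Our proofs use Trudinger's inequality [11], Moser's logarithmic profile [12], Maz'ya's dyadic truncation [13], and the first case of Szegő's bound on a geometric mean [14].

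### Scope of the results

All statements that the instability *is* pre-empted also hold with variable retinotopy, because undistorted retinotopy remains admissible. The upper bound $\tau_c\le CT$ and Theorem 3 are proved only for fixed retinotopy.

We do not identify the optimal layout. In particular, Theorem 3 does not say which map of small amplitude wins.

The continuum matters at short range. The spot used for $\eta\ge0.88$ has a core radius below $10^{-3}\sigma$, which the simulations of [5] could not resolve. In contrast, for a fixed ensemble of excess kurtosis, one spot of fixed size in units of $\sigma$ works for all small $\eta$.

## Conclusions

In the EN model, excess kurtosis rewards uneven selectivity. Among weakly selective maps at long range, this favors aperiodic planforms over stripes. Among all maps, it lets isolated spots beat those planforms near threshold. Preventing this requires stimulus strengths that extend over a number of octaves of order $1/\eta$, and a suitable tail of that length is enough.

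## Methods

The letters $c,C$ denote positive universal constants that may change from line to line. Norms $\|\cdot\|_p$ refer to the mean $\mathsf M$. We use the function
$$\Psi(t)=\int_0^\infty\ln(1+te^{-y})\,dy .$$
It is increasing and concave, and it satisfies
$$t-t^2/4\le\Psi(t)\le t,\qquad\tfrac12(\ln t)_+^2\le\Psi(t)\le\tfrac12(\ln t)_+^2+2 .$$

Integrating the tail bounds against $2A\,dA$ gives $2\le2\sqrt W$ and $2\le2T+2\sqrt{\eta T}$. Hence $W\ge1$ and $T\ge1/3$.

### Energy of a single hot spot

**Lemma 1.** *Suppose $E_\tau\ge0$ on all maps. Let $\varphi$ be an $\mathbb R^2$-valued Lipschitz function of $|x|$ on the unit disc, vanishing on its boundary. Let $F(s)$ be the average of $e^{s\cdot\varphi-\tau|\varphi|^2/2}$ over the disc. Then for $0<\beta<1$,*
$$\big\langle\Psi(\beta e^{-\beta}F)\big\rangle\le\frac\beta{1-\beta}+\frac\eta{4\pi}\int|\nabla\varphi|^2 . \tag{6}$$

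*Proof.* Put a copy of $\varphi(x/\sqrt{2\beta})$ at each point of $L\mathbb Z^2$, and set $u=0$ elsewhere. Each disc has area $2\pi\beta$, and the rescaling preserves the Dirichlet integral.

Let $a_L$ be the convolution of $G$ with the indicator of the union of the discs. Its integral over one cell is $2\pi\beta$, and $\limsup_{L\to\infty}\sup a_L\le\beta$.

We have $G(x-y)=G(x)e^{x\cdot y-|y|^2/2}$, and the angular average of $e^{x\cdot y}$ is at least 1. Keeping only the central disc gives
$$G*e^f\ge1-a_L+\beta e^{-\beta}Fe^{-|x|^2/2}\ge(1-a_L)\big(1+\beta e^{-\beta}Fe^{-|x|^2/2}\big).$$
Take logarithms, use $\ln(1-a)\ge-a/(1-a)$, and integrate over the central cell. As $L\to\infty$, the integral coming from the second factor increases to $2\pi\Psi(\beta e^{-\beta}F)$. The inequality $L^2E_\tau[u]\ge0$ now gives (6). ∎

For $b>0$, take Moser's profile
$$\varphi=\big(b\min\{1,\ell^{-1}\ln(1/|x|)\},\,0\big),\qquad\ell=\tau b^2/4 .$$
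Its Dirichlet integral is $8\pi/\tau$. Its flat core occupies the fraction $e^{-2\ell}$ of the disc, so $F\ge e^{bs_1-\tau b^2}$. Under the hypothesis of Lemma 1, therefore,

$$\Big\langle\big(bs_1-\tau b^2-\beta-\ln(1/\beta)\big)_+^2\Big\rangle\le\frac{2\beta}{1-\beta}+\frac{4\eta}\tau . \tag{7}$$

For the circular ensemble, take $\tau=0.008$, $b=60$ and $\beta=1/2$. The left side of (7) is at least $3600\langle(s_1-\frac12)_+^2\rangle>590$, and the right side is at most 502. Thus $\tau_c>0.008$ for every $\eta$, while $\tau^*<0.008$ for $\eta\ge0.88$.

### A bound on the gain from all hot spots

Put
$$h_A=e^{AU-U^2/4}\,\mathbf 1_{AU>1},$$
which is nondecreasing in $A$. For the $L^2$ unit squares $\square$ of a period cell, put
$$e_\square=\int_\square\big(|\nabla U|^2+\bar U^2\big),\qquad\mathcal N[U]=L^{-2}\sum_\square\min(e_\square,e_\square^2).$$

We use Trudinger's inequality [11], combined with Poincaré's inequality, in the following form. If $\Theta\in H^1(\square)$ vanishes on at least half of $\square$ and $\int_\square|\nabla\Theta|^2\le d$, then $\int_\square e^{c\Theta^2/d}\le C$.

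**Lemma 2.** *For every map,*
$$\int_0^\infty\mathsf M\ln(1+5\,G*h_A)\,\frac{dA}{A^5}\le C\,\mathcal N[U].$$

*Proof.* Split each square into the layers $\square_j=\square\cap\{2^j\le U<2^{j+1}\}$, $j\in\mathbb Z$. Let $m_{\square,j}(A)=\int_{\square_j}h_A$.

If $x_\square$ is the center of $\square$ and $y\in\square$, then $5G(x-y)\le2e^{-|x-x_\square|^2/4}$. Using subadditivity of $\ln(1+\cdot)$ and integrating in $x$, we get
$$\mathsf M\ln(1+5\,G*h_A)\le CL^{-2}\sum_{\square,j}\Psi\big(m_{\square,j}(A)\big).$$

Fix a layer of positive area, and put
$$t=2^j,\qquad S=\square\cap\{t/2<U<4t\},\qquad d_j=\int_S\big(|\nabla U|^2+\bar U^2\big),\qquad D=\frac{t^2}{\min(d_j,1)}.$$
We claim that
$$|\square_j|\,e^{-t^2/4}\le Ce^{-cD}. \tag{8}$$
There are three cases.

- If $d_j\ge1$, then $D=t^2$ and (8) is immediate.
- If $|S|>1/2$, then $d_j\ge\min(t^2,1)/8$. Hence $D\le8\max(1,t^2)$, and (8) again follows.
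- Otherwise, let $\Theta$ be a 1-Lipschitz function of $U$ that equals $t/2$ on $[t,2t]$ and vanishes outside $(t/2,4t)$. Trudinger's inequality gives $|\square_j|\le Ce^{-ct^2/d_j}$.

By (8), $m_{\square,j}(A)\le Ce^{2At-cD}\mathbf 1_{2At>1}$. Substituting $a=At$ gives
$$\int_0^\infty\Psi(m_{\square,j})\frac{dA}{A^5}\le t^4\int_{1/2}^\infty\Psi(Ce^{2a-cD})\frac{da}{a^5}\le\frac{Ct^4}{D^2}=C\min(d_j,1)^2 .$$
For the second inequality, use $\Psi\le Ce^{-cD/2}$ where $a\le cD/4$, and $\Psi\le Ca^2$ elsewhere.

Finally $\sum_jd_j\le3e_\square$, so $\sum_j\min(d_j,1)^2\le9\min(e_\square,e_\square^2)$. ∎

### The global threshold: proof of Theorem 1

*Lower bound.* Suppose $E_\tau\ge0$ on all maps. Given $A$, put $b=A/8\tau$ and $y=\tau b^2=A^2/64\tau$.

If $y\ge1$, apply (7) with $\beta=e^{-y}$. The event $s_1\ge A/2$ has probability at least $P(|s|>A)/3$. On this event the bracket in (7) is at least $4y-3y=y$. Hence
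$$P(|s|>A)\le12e^{-y}+\frac{12\eta}{\tau y^2}.$$
Since $P\le1$ and $\min(1,12e^{-y})\le2e^{-y/4}$, we obtain
$$P(|s|>A)\le2e^{-A^2/256\tau}+12\cdot64^2\,\frac{\eta\tau}{A^4}.$$
This holds trivially when $y<1$. Thus $T\le C\tau$, and so $T\le C\tau_c$.

*Upper bound.* Let $t$ be admissible in the definition of $T$. Put $\tau=t/\varepsilon$ with $\varepsilon\le1/3$, so that $\tau\ge1$. Replace $s$ by $s/\sqrt\tau$ and $u$ by $\sqrt\tau\,u$. The energy takes the form (1) with $\tau=1$ and $\eta$ replaced by $\eta'=\eta/\tau\le1$. The rescaled stimuli satisfy
$$P(|s|>A)\le2e^{-A^2/\varepsilon}+\varepsilon\eta'A^{-4}. \tag{9}$$

Apply Jensen's inequality to the average over the direction of $s$. Stimuli of length $A$ then gain at most $\mathsf M\ln G*\big(I_0(AU)e^{-U^2/2}\big)$, where $I_0$ is the modified Bessel function.

For $A\le1$ we have $I_0(AU)\le e^{U^2/4}$. The gain is therefore at most $-\frac15\mathsf M\bar U^2$.

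For $A>1$ the gain is at most
$$\phi(A)=\mathsf M\ln(1+G*p_A),\qquad p_A=\big(I_0(AU)e^{-U^2/2}-1\big)_+ .$$
The function $\phi$ is nonnegative and nondecreasing, and
$$p_A\le e^{A^2}\bar U^2,\qquad p_A\le A^2U^2\mathbf 1_{AU\le1}+h_A .$$
By (9) and monotonicity,
$$\langle\phi(|s|)\mathbf 1_{|s|>1}\rangle\le\int_1^\infty\phi(A)\Big(\frac{4A}\varepsilon e^{-A^2/\varepsilon}+\frac{4\varepsilon\eta'}{A^5}\Big)dA .$$
Use the first bound on $p_A$ in the first term. Use the second bound and Lemma 2 in the second term. The result is at most $C\varepsilon\,\mathsf M\bar U^2+C\varepsilon\eta'\,\mathsf M|\nabla u|^2$.

Since also $P(|s|>1)\le C\varepsilon$, the energy is at least
$$\eta'\big(\tfrac12-C\varepsilon\big)\mathsf M|\nabla u|^2+\big(\tfrac15-C\varepsilon\big)\mathsf M\bar U^2 .$$
This is nonnegative for a small universal $\varepsilon$. Thus $\tau_c\le CT$. By definition, $T$ is finite exactly when $W$ is.

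*The limit.* If $\tau\ge v$, then $\langle e^f\rangle\le1$, and Jensen's inequality gives $E_\tau\ge0$. Hence $\tau_c\le v$.

Conversely, suppose $\tau\ge\tau_c$ for every $\eta$. In (6), let $\eta\to0$, divide by $\beta$, and let $\beta\to0$. Fatou's lemma gives $\langle F\rangle\le1$. Letting $\varphi$ tend to a constant $w$ inside the disc gives $\langle e^{s\cdot w}\rangle\le e^{\tau|w|^2/2}$, so $\tau\ge v$. Since $\tau_c$ is nonincreasing in $\eta$, the limit follows. ∎

### The fourth moment bound: proof of Theorem 2

By hypothesis, (6) and (7) hold at $\tau=1$.

*Large stimuli.* In (7), take $\beta=\eta$ and $b^2\ge K+1$. This gives $b^2\langle(s_1-2b)_+^2\rangle\le8\eta$. With $A=4b$, it follows that
$$P(|s_1|>A)\le1024\,\eta A^{-4}\qquad\text{for }A\ge A_0:=4\sqrt{K+1}.$$
Let $\Omega=\{|s_1|\le A_0\}$. Integrating this tail bound gives
$$P(\Omega^c)\le4\eta,\qquad\langle s_1^2\mathbf 1_{\Omega^c}\rangle\le128\eta,\qquad\langle s_1^4\mathbf 1_{A_0<|s_1|\le B}\rangle\le4096\,\eta\ln B. \tag{10}$$

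*Moderate stimuli.* Put $m=\langle s_1^4\mathbf 1_\Omega\rangle$, and now let $b=1/A_0\le1/4$. We claim that
$$\tfrac83m\le8+b^2+1400\sqrt\eta\,b^{-3}. \tag{11}$$
Since $m\le b^{-2}$, we may assume that $\sqrt\eta\le b/40$. We may also assume $m\ge3$.

Apply (6) with $\varphi=(b(1-|x|^2),0)$ and $\beta=b\sqrt\eta\le1/640$. The Dirichlet integral is $2\pi b^2$, and
$$F=\frac1b\int_0^be^{as_1-a^2/2}\,da .$$
On $\Omega$ we have $F\le e$. Using $\Psi(t)\ge t-t^2/4$, we obtain
$$\langle F\mathbf 1_\Omega\rangle\le\frac{e^\beta}{1-e\beta/4}\Big(\frac1{1-\beta}+\frac\beta2\Big)\le1+4\beta .$$

On the other hand, the symmetry of $s_1$ and (10) give, for $0\le a\le b$,
$$\langle e^{as_1}\mathbf 1_\Omega\rangle\ge1+\frac{a^2}2+\frac{a^4}8-8\eta+\frac{(m-3)a^4}{24}.$$
Since $e^{-y}(1+y+y^2/2)\ge1-y^3/6$, this implies
$$\langle F\mathbf 1_\Omega\rangle\ge1-\frac{b^6}{336}-8\eta+\frac{(m-3)b^4}{124}.$$
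Comparing the two bounds gives $m-3\le124\,(4.2\sqrt\eta\,b^{-3}+b^2/336)$, which proves (11).

Rotation invariance gives $\langle|s|^4\mathbf 1_{|s|\le B}\rangle\le\frac83\langle s_1^4\mathbf 1_{|s_1|\le B}\rangle$. Now (10) and (11) yield (4). ∎

### The circular ensemble at threshold

From here on, $\eta$ and $r=\tau^*-\tau\ge0$ are smaller than universal constants. In particular $K\ge2$, and $\delta=1-\tau$ is small, with $\delta\le0.05$.

**Lemma 3.** *For the circular ensemble,*
$$E_\tau[u]\ge c\big(\eta\,\mathcal N[U]+\mathsf M\bar U^4\big)-Cr\,\mathsf M\bar U^2 .$$

*Proof. Step 1: a change of variable.* With $y=U^2/2$, define
$$V=\langle e^f\rangle=e^{-\tau y}\sum_{n\ge0}\frac{y^n}{n!^2},\qquad w=\langle se^f\rangle=u\,e^{-\tau y}\sum_{n\ge0}\frac{y^n}{n!\,(n+1)!}.$$
Write $|w|=J(U)$. Since $(n+1)!\ge2^n$, we have $J\le Ue^{-(\tau-1/2)y}\le\min(U,C)$.

Differentiation shows that $-J'$ is the mean of
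$$b_n=\frac{2\tau n(n+1)-2n-1}{\tau^n(n+1)!}$$
when $n$ is Poisson distributed with parameter $\tau y$. For $0.95\le\tau\le1$, we have $0\le b_2\le1.2$ and $-1\le b_n\le0.8$ for $n\ne2$. A Poisson variable equals 2 with probability less than $1/2$, so $|J'|\le1$. Together with $J/U\le1$, this gives $|\nabla w|\le|\nabla u|$.

Let $V_1$ be the value of $V$ at $\tau=1$. Then
$$1-V_1\ge\tfrac12e^{-y}\sum_{n\ge2}\frac{y^n}{n!}\ge c\bar U^4 .$$
Moreover, $V-V_1=V_1(e^{\delta y}-1)\le\delta|w|^2/2+C\delta\bar U^4$. This follows by expansion for $U\le1$, and from $V_1\le e^{\sqrt2U-y}$ for $U>1$. For small $\delta$, therefore,
$$V-1\le\tfrac\delta2|w|^2-c\bar U^4 . \tag{12}$$

*Step 2: the coverage term.* Write $s=\sqrt2e^{i\theta}$ and $Z=G*e^f$. Put
$$Z_0=\langle Z\rangle=G*V,\qquad Z_1=\langle Ze^{i\theta}\rangle=G*w/\sqrt2 .$$
For $|\alpha|<1$, the function $\ln|1-\alpha e^{i\theta}|$ has mean zero. Apply Jensen's inequality to $|1-\alpha e^{i\theta}|^2Z$ with $\alpha=\overline{Z_1}/Z_0$. This gives Szegő's bound, the first inequality below:
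$$\langle\ln Z\rangle\le\ln\Big(Z_0-\frac{|Z_1|^2}{Z_0}\Big)\le Z_0-1-|Z_1|^2+|Z_1|^2(Z_0-1).$$
The second inequality uses $1/Z_0\ge2-Z_0$. By (12), the last term is at most $\frac\delta4(G*|w|^2)^2\le C\delta\,G*\bar U^4$.

Taking means and using (2) and (12), we get
$$E_\tau[u]\ge\frac\eta2\mathsf M\big[|\nabla u|^2-|\nabla w|^2\big]+\mathcal Q[w]+c\,\mathsf M\bar U^4-\frac r2\mathsf M|w|^2 . \tag{13}$$
The first three terms are nonnegative. Call their sum $\Gamma$.

*Step 3: $\eta\mathcal N\le C\Gamma$.* Split $w=w_{\rm lo}+w_{\rm hi}$ by a smooth multiplier, depending on $|k|^2/K$, that falls from 1 to 0 between $|k|^2=2K$ and $3K$. By (2), $\eta\,\mathsf M|\nabla w_{\rm hi}|^2\le8\mathcal Q[w]$. By Young's inequality, $\|\nabla w_{\rm lo}\|_4\le C\sqrt K\|w\|_4$.

We have $e_\square\le a_\square+b_\square$, where
$$a_\square=\int_\square\big(|\nabla u|^2-|\nabla w|^2+2|\nabla w_{\rm hi}|^2\big),\qquad b_\square=\int_\square\big(2|\nabla w_{\rm lo}|^2+\bar U^2\big).$$
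Hence $\min(e_\square,e_\square^2)\le2a_\square+4b_\square^2$. Summing over squares and applying Cauchy–Schwarz to $b_\square$ gives
$$\eta\mathcal N\le C\Gamma+C\eta K^2\,\mathsf M\bar U^4\le C\Gamma .$$
With (13), this proves the lemma. ∎

### The fourth cumulant near the critical circle

For a real function $X$, let $\kappa_j[X](x)$ be the $j$-th cumulant of $X(y)$ under the probability measure $G(x-y)\,dy$. In [5], the coefficient of $\langle|s|^4\rangle$ in $g(\alpha)$ is nonnegative. The next lemma extends this sign from planforms to arbitrary fields, with a controlled error.

**Lemma 4.** *For $K\ge2$ and every real, bounded, periodic $X\in H^1_{\rm loc}$,*
$$\mathsf M\kappa_4[X]\le24\,\mathcal Q[X]+CK^C\eta^{-1}\,\mathsf MX^6 .$$

*Proof.* By the inequality of arithmetic and geometric means, it suffices to show
$$\mathsf M\kappa_4[X]\le CK^C\big(\mathcal Q[X]/\eta\big)^{1/2}\|X\|_6^3 . \tag{14}$$

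We use a standard fact in dimensions $d=2$ and $d=6$. Suppose a smooth symbol on $\mathbb R^d$ is supported in a ball of radius $C\sqrt K$, and its derivatives up to order $d+1$ are $O(K^C)$. Then its kernel has $L^1$ norm $O(K^C)$, by integration by parts. The associated linear or multilinear operator therefore obeys the Young or Hölder inequality with constant $O(K^C)$.

*Step 1: restriction to an annulus.* Let $0\le\chi\le1$ be smooth, equal to 1 on $[-\frac12,\frac12]$, and supported in $[-1,1]$. Let $X_0$ be $X$ filtered by $\chi(|k|^2-K)$. By (2) and the fact above,
$$\|X-X_0\|_2^2+\|(\Delta+K)X_0\|_2^2\le C\mathcal Q[X]/\eta,\qquad\|X_0\|_6\le CK^C\|X\|_6 . \tag{15}$$
The cumulant is a sum of products of Gaussian averages. Hölder's inequality with exponents $(2,6,6,6)$ shows that replacing $X$ by $X_0$ costs at most the right side of (14).

*Step 2: the symbol.* For $k_1+\dots+k_4=0$, put $n_i=|k_i|^2-K$. Put $p_j=|k_1+k_{j+1}|^2$ for $j=1,2,3$, so that $\sum p_j=4K+\sum n_i$. The moment formula for the fourth cumulant shows that $\mathsf M\kappa_4$ has the Fourier symbol
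$$S(n,p)=1-\eta\sum_ie^{-n_i}-\sum_je^{-p_j}+2\eta\sum_{l<m}e^{-(|k_l+k_m|^2+n_l+n_m)/2}-6\eta^2e^{-\sum n_i/2}.$$
Each $p_j$ occurs twice among the six numbers $|k_l+k_m|^2$.

If $n=0$, $p_3=0$ and $p_1+p_2=4K$, this reduces to
$$S=-\big(e^{-p_1/2}+e^{-p_2/2}-2\eta\big)^2 .$$
Define
$$\omega(p)=\frac p{4K}\big(e^{-p/2}+e^{-(4K-p)/2}-2\eta\big)^2,\qquad H(n,p)=S(n,p)+\sum_j\omega(p_j).$$
On the plane $P_1+P_2+P_3=4K$, the entire function $H(0,P)$ then vanishes on each of the three lines $P_j=0$.

*Step 3: division.* For any fixed $R$, every derivative of $H(0,\cdot)$ is bounded on the triangle $\{P_j\ge-R\}$, uniformly in $K$. Dividing by a linear form on whose zero line a function vanishes preserves this property, by the integral form of Taylor's theorem. Three divisions give
$$H(0,P)=P_1P_2P_3\,H_0(P),$$
where $H_0$ has the same bounds.

Now consider wave vectors with all $|n_i|\le2$, and put $P=(p_1,p_2,p_3-\sum n_i)$. This point lies in the triangle with $R=8$. We make three observations.

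- By Taylor's theorem, $H(n,p)-H(0,P)$ is a combination of the $n_i$ with smooth coefficients whose derivatives in $(n,p)$ are bounded.
- We have $P_1P_2P_3=p_1p_2p_3-p_1p_2\sum n_i$.
- The three vectors $k_1+k_{j+1}$ lie in a plane, so their Gram determinant vanishes. The diagonal entries are the $p_j$. The other entries are linear in $n$; for example, $(k_1+k_2)\cdot(k_1+k_3)=\frac12(n_1+n_4-n_2-n_3)$. Hence $p_1p_2p_3$ is a combination of the $n_i$ with polynomial coefficients.

Consequently, in this region,
$$S=-\sum_j\omega(p_j)+\sum_in_iR_i(k_1,k_2,k_3),$$
where each $R_i$ is smooth and its derivatives up to order 7 are $O(K^C)$.

*Step 4: conclusion.* Evaluated on $X_0$, the first sum contributes
$$-3\sum_k\omega(|k|^2)\,\big|\widehat{(X_0^2)}_k\big|^2\le0 .$$
In the second sum, multiply $R_i$ by $\prod_l\chi(n_l/2)$. This does not change its value on the spectrum of $X_0$. By the fact above, the second sum contributes at most $CK^C\|(\Delta+K)X_0\|_2\|X_0\|_6^3$. With (15), this proves (14). ∎

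### A lower bound for arbitrary ensembles

**Lemma 5.** *For every ensemble with $W=W(\rho)<\infty$,*
$$E_\tau[u]\ge-CW\big(\mathcal N[U]+K^C\eta^{-2/3}\,\mathsf M\bar U^4\big)-\tfrac r2\,\mathsf M\bar U^2 .$$

*Proof.* We truncate the map at a level that depends on the stimulus. Put $A=|s|$, $\hat A=\max(A,1)$ and $\vartheta=\eta^{1/6}$. Let $u_A$ be the projection of $u$ onto the disc of radius $\vartheta/\hat A$. Put
$$U_A=|u_A|,\qquad X=s\cdot u_A,\qquad Y=\tau U_A^2/2 .$$
Then $|\nabla u_A|\le|\nabla u|$, $U_A\le\bar U$ and $|X-Y|\le\frac32\hat AU_A\le\frac32$.

Since $W\ge1$, we have $P(\hat A>a)\le Wa^{-4}$ for all $a>0$. Pointwise in space, this gives
$$P(\hat AU>\vartheta)\le W\vartheta^{-4}\bar U^4,\qquad\langle(\hat AU_A)^6\rangle\le3W\vartheta^2\bar U^4,\qquad\langle\hat A^2U_A^4\rangle\le3\bar U^4 . \tag{16}$$
For the middle bound, write the left side as $\int_0^\vartheta6t^5P(\hat AU>t)\,dt$.

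*The truncated part of the map.* We have $e^f\le e^{X-Y}+h_A+e\,\mathbf 1_{\hat AU>\vartheta}$ and $G*e^{X-Y}\ge1/5$. Hence
$$\ln G*e^f\le\ln G*e^{X-Y}+\ln(1+5\,G*h_A)+C\,G*\mathbf 1_{\hat AU>\vartheta}. \tag{17}$$
The second term is nondecreasing in $A$. Its stimulus average is therefore at most its integral against $4WA^{-5}dA$. By Lemma 2 and (16), the last two terms of (17) contribute at most
$$CW\big(\mathcal N+\vartheta^{-4}\,\mathsf M\bar U^4\big).$$

*The remaining part.* Expand $t\mapsto\ln G*e^{t(X-Y)}$ to fifth order. Its sixth derivative is a cumulant under a tilted measure of density at most $e^3$. The remainder at $t=1$ is thus at most $C\,G*(\hat AU_A)^6$.

Expand the first five cumulants multilinearly in $X$ and $Y$. Terms odd in $X$ cancel between $s$ and $-s$. By Hölder's inequality and $\hat AU_A\le1$, every other term that contains $Y$ and has order at least two is bounded by $C\,G*(\hat A^2U_A^4)$. After averaging over $\pm s$, the first term of (17) is therefore at most
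$$-G*Y+\tfrac12\kappa_2[X]+\tfrac1{24}\kappa_4[X]+C\,G*\big(\hat A^2U_A^4+\hat A^6U_A^6\big). \tag{18}$$

By (2),
$$\tfrac12\mathsf M\kappa_2[X]=\tfrac12\mathsf M\big[\eta|\nabla X|^2+\tau^*X^2\big]-\mathcal Q[X].$$
The term $-\mathcal Q[X]$ cancels the first term of the bound in Lemma 4.

Now average over $s$. The average over directions turns $|\nabla X|^2$ into $\frac{A^2}2|\nabla u_A|^2$ and $X^2$ into $\frac{A^2}2U_A^2$. Using $\langle A^2\rangle=2$ and (16), the mean of (18) is at most
$$\frac\eta2\mathsf M|\nabla u|^2+\frac{\tau^*}2\mathsf M\Big\langle\Big(\frac{A^2}2-1\Big)U_A^2\Big\rangle+\frac r2\mathsf M\bar U^2+CWK^C\frac{\vartheta^2}\eta\,\mathsf M\bar U^4 .$$
The first term cancels the continuity term in (1). The second is nonpositive, because $A^2/2-1$ is increasing with mean zero and $U_A$ is nonincreasing in $A$. Since $\vartheta^{-4}=\vartheta^2/\eta=\eta^{-2/3}$, the lemma follows. ∎

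### Escaping ensembles: proof of Theorem 3 and the Corollary

The energy is affine in the ensemble. Apply Lemma 3 with weight $1-\nu\ge1/2$, and Lemma 5 to $\rho'$ with weight $\nu$. Since $\nu W(\rho')\le\varepsilon_0\eta$,
$$E_\tau[u]\ge(c-C\varepsilon_0)\,\eta\mathcal N+\big(c-C\varepsilon_0K^C\eta^{1/3}\big)\mathsf M\bar U^4-Cr\,\mathsf M\bar U^2 .$$
The factor $K^C\eta^{1/3}$ is bounded, so a small universal $\varepsilon_0$ gives (5). Setting $r=0$ gives $\tau_c=\tau^*$. The amplitude bound follows from $\mathsf M\bar U^2\le(\mathsf M\bar U^4)^{1/2}$. ∎

The lower bound in the Corollary is (4), once $\gamma(\eta)\le(\mu-8)/2$.

For the upper bound, let $\Pi$ satisfy $P(\Pi>A)=A^{-4}$ for $A\ge1$. For $B\ge1$, let $\rho'$ be the ensemble with
$$|s|=c_B\min(\Pi,B),\qquad c_B^2=\frac2{2-B^{-2}}\in[1,2].$$
It has $W(\rho')\le4$, so Theorem 3 applies with $\nu=\varepsilon_0\eta/4$. The fourth moment of the mixture is
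$$4(1-\nu)+\nu c_B^4(1+4\ln B).$$
This is continuous in $B$, equals 4 at $B=1$, and is at least $\varepsilon_0\eta\ln B$. It therefore equals $\mu$ for some $B$ with $\ln B\le\mu/(\varepsilon_0\eta)$. All stimuli of that mixture have $|s|\le\sqrt2B$. ∎
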